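# How Many Atoms Keep the Failure Evidence? Tight Rates for the Representation Loss over a Whole Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

A runtime failure detector often reads a policy through atoms: at each step, the hidden state is replaced by one of $K$ symbols. There is an exact formula for the Bayes-optimal AUROC that a given atomizer loses at a given prefix. We determine, up to universal constants, how small the best atomizer can make this loss on average over all $T$ prefixes. We take the worst case over episodes whose current hidden state determines the success posterior, and we let the atomizer depend on the episode's law. With one dictionary shared by all steps, the answer is $\Theta(\log\log K/\log K)$ for $K\ge4$ and $T\ge300\log K$. If the atomizer may read the step number, it is $\Theta(\log T/(T\log K))$ for $T\ge K^{64}$. If it may also read the past, it is $\Theta(\log\log T/(T\log K))$ for $T\ge2^{64K}$. All three lower bounds hold for Markov episodes, not necessarily time-homogeneous. Over long horizons, a shared dictionary therefore needs $2^{\Theta(\varepsilon^{-1}\log(1/\varepsilon))}$ atoms to guarantee average loss $\varepsilon$, whereas two atoms and a clock drive the loss to zero. The main tool is a binary code that remains accurate when its bits are read at different times from a moving posterior.

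## 1 Introduction

A failure detector for a robot policy is limited by what it observes. Anonymous (2026) make this precise for detectors that read *atom trajectories*, in which each hidden state is replaced by its most active sparse-autoencoder atom. They split the gap between the best possible AUROC and the achieved AUROC into three terms. The first, the *representation loss*, is the part that no amount of data or modeling can recover. They give its exact form and bound it by $\sqrt{2I/3}$, where $I$ is the outcome information discarded.

That theory treats one compression at one prefix. A designer, however, has to choose the compression, and the choice must serve every prefix, because an alarm may be raised at any step. This leads to our question: with $K$ atoms per step, how much representation loss is unavoidable over a whole episode?

A single step suggests the answer $K^{-2}$, the usual cost of quantizing a posterior to $K$ levels. Over an episode this guess can be far too small or far too large. A shared dictionary may have to serve many steps that store their evidence in different places. On the other hand, the detector remembers earlier atoms, so it can assemble a precise posterior from many coarse symbols.

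This paper finds the worst-case rate for three kinds of atomizer, assuming that the current state determines the posterior and that the horizon is long (Theorem 2). A shared dictionary loses $\Theta(\log\log K/\log K)$ per prefix. An atomizer with a clock loses $\Theta(\log T/\log K)$ *in total* over the episode. An atomizer with memory loses $\Theta(\log\log T/\log K)$ in total.

The upper bounds have two ingredients. The first replaces AUROC, which depends on pairs of episodes, by a convex loss on single episodes, chosen afresh for each block of steps. The second is a code for that loss whose bits may be read while the posterior moves (Theorem 3). The lower bounds all come from one martingale that spreads its variance evenly over logarithmically many jump sizes (Proposition 4).

## 2 Related work

Three bodies of work are closest to ours.

**Quantizing a single observation.** With a binary label, $K$ levels lose $O(K^{-2})$ mutual information, and this order is tight (Kartowsky & Tal, 2017; Tal, 2017). Bhatt et al. (2021) show that keeping a constant fraction of a small information $\beta$ takes $\Theta(\log(1/\beta))$ levels in the worst case. Our atomizer with memory uses geometrically spaced levels, as theirs does, and its lower bound is a sequential relative of theirs. These results do not cover the accumulation of evidence across steps.

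**Coding without delay.** Zero-delay coding studies the structure and approximation of optimal causal encoders for a given Markov source (Witsenhausen, 1979; Wood et al., 2017). Dokuchaev (2013) tracks a signal with one bit per step, and Mayekar et al. (2021) quantize when the decoder holds side information at an unknown distance. We seek rates that are uniform over all posterior martingales, under a ranking loss, and we know of no earlier bounds of this kind. Our lower bound for memoryless atomizers uses the chain-rule argument familiar from augmented indexing and one-way comparison (Miltersen et al., 1998).

**Reading a changing value.** Gray codes limit the damage caused by unstable bits (Friedrichs et al., 2018; Bund et al., 2026). Their guarantees concern distance on a line. Ranking needs more, since a small error matters greatly if it carries a score across a heavy cluster of other scores. Our code adapts to an arbitrary measure of this kind. We bound its length by a sum of online sensitivities, a device from streaming linear algebra (Braverman et al., 2020).

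## 3 Preliminaries

Logarithms and mutual informations are in base 2 unless written $\ln$. The symbol $C$ denotes a universal constant, and $\asymp$ means equality up to universal factors.

**Episodes.** An episode consists of states $h_1,\dots,h_T$ in a standard Borel space and an outcome $Y\in\{0,1\}$. AUROC does not depend on the class prior, so we take $\Pr(Y=1)=\frac12$. The posterior $\eta_t:=\Pr(Y=1\mid h_{1:t})$ is a martingale with $\eta_0=\frac12$. We call the episode *state-sufficient* if each $\eta_t$ is a function of $t$ and $h_t$. This holds whenever $(h_1,\dots,h_T,Y)$ is a Markov chain.

**Atomizers.** An atomizer produces atoms $A_t\in[K]$, $K\ge2$, through measurable maps. It is

- *shared* if $A_t=\sigma(h_t)$, as in Anonymous (2026);
- *clocked* if $A_t=\sigma_t(h_t)$;
- *recurrent* if $A_t=\sigma_t(h_{1:t})$.

Write $\hat\eta_t:=\Pr(Y=1\mid A_{1:t})$ for the detector's posterior.

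**The unavoidable loss.** Let $A^\star(X)$ be the ceiling of an observable $X$, that is, the largest tie-aware AUROC of any score computed from it. Define
$$\Delta_t:=A^\star(h_{1:t})-A^\star(A_{1:t}),\qquad R(K,T):=\sup_{\text{episodes}}\ \inf_{\text{atomizers}}\ \frac1T\sum_{t=1}^T\Delta_t .$$
The supremum is over state-sufficient episodes. We write $R_{\rm sh}$, $R_{\rm cl}$ and $R_{\rm rec}$ for the three classes of atomizer.

## 4 Main results

### 4.1 Background: the ceiling as a quadratic form

For finite signed measures on $[0,1]$, put $\langle\alpha,\beta\rangle:=\iint|x-y|\,\alpha(dx)\beta(dy)$. Write $\alpha\preceq\beta$ for the convex order. The next lemma combines the posterior form of the ceiling (Anonymous, 2026, Lemma 1) with the positivity of the energy distance (Székely & Rizzo, 2013).

**Lemma 1 (Geometry of the ceiling; standard).** *If $\Pr(Y=1\mid X)$ has law $\alpha$, then $A^\star(X)=\frac12+\langle\alpha,\alpha\rangle$. For probability measures $\alpha\preceq\beta\preceq\gamma$, put $D:=\langle\beta,\beta\rangle-\langle\alpha,\alpha\rangle$ and $g:=\langle\gamma,\gamma\rangle-\langle\beta,\beta\rangle$. Then*
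$$0\le\langle\beta-\alpha,\beta\rangle\le D/2\le\langle\beta-\alpha,\alpha\rangle\le D, \tag{1}$$
$$0\le\langle\gamma-\beta,\alpha\rangle\le g+\sqrt{gD}. \tag{2}$$

Thus a gap in AUROC equals, within a factor of two, a gap in the expectation of one convex function, $y\mapsto\int|y-z|\,\alpha(dz)$. The measure $\alpha$ is the law of the *coarser* posterior. It is therefore available when the next atoms are designed.

### 4.2 What a dictionary costs

**Theorem 2 (Unavoidable representation loss).**

*(i) For $K\ge4$ and $T\ge300\log K$,*
$$R_{\rm sh}(K,T)\asymp\frac{\log\log K}{\log K}.$$

*(ii) For $K\ge2$ and $T\ge K^{64}$,*
$$R_{\rm cl}(K,T)\asymp\frac{\log T}{T\log K}.$$

*(iii) For $K\ge2$ and $T\ge2^{64K}$,*
$$R_{\rm rec}(K,T)\asymp\frac{\log\log T}{T\log K}.$$

*Each lower bound holds for a Markov episode. For all $K\ge2$ and $T\ge2$, moreover,*
$$R_{\rm cl}\le\frac CT\Big(1+\frac{\log T}{\log K}\Big),\qquad R_{\rm rec}\le\frac CT\Big(1+\frac{\log\log T}{\log K}\Big). \tag{3}$$
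*The recurrent upper bound does not need state sufficiency.*

The three rates can be read in terms of a bit budget $B$. In the worst case a shared dictionary conveys only $B=\log K$ useful bits over the *entire episode*, however long it is. A clock raises the budget to $B=T\log K$. In both cases the loss has order $(\log B)/B$. Memory leaves the budget unchanged and improves the loss to $(\log\log B)/B$.

State sufficiency cannot be dropped for the first two classes.

**Example 1 (Evidence split across steps).** Let $h_1$ be uniform on $\mathbb F_2^n\setminus\{0\}$, let $h_2$ be independent and uniform on $\mathbb F_2^n$, and set all later states to zero. Let $Y$ be the inner product of $h_1$ and $h_2$. Lindsey's lemma gives $|\sum_{x\in U,x'\in V}(-1)^{x\cdot x'}|\le\sqrt{2^n|U||V|}$ for any sets $U,V$ (Chor & Goldreich, 1988). Summing over the $K^2$ rectangles of a clocked atomizer gives $\mathbb E|2\hat\eta_t-1|\le2K2^{-n/2}$. Hence $\Delta_t\ge\frac12-2K2^{-n/2}$ for every $t\ge2$.

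### 4.3 When a moving posterior can be read

A clocked atomizer would like to spell out $\eta_t$ over several steps. It cannot, because by the next step it sees only $\eta_{t+1}$. We need a code that tolerates this.

Fix a probability measure $\nu$ on $[0,1]$ with distribution function $F$ and quantile function $Q$. Thus $Q(v)\le y$ if and only if $v\le F(y)$, for $v\in(0,1]$. For $u,y\in[0,1]$, define
$$\varphi(y):=\int|y-z|\,\nu(dz),\qquad \psi_u(y):=\int_0^u(y-Q(v))\,dv+\int_u^1(Q(v)-y)\,dv.$$
The function $\psi_u$ is affine, and
$$r(y,u):=\varphi(y)-\psi_u(y)=2\,\Big|\int_u^{F(y)}|Q(v)-y|\,dv\Big|\ \ge 0. \tag{4}$$
Informally, $r(y,u)$ is the cost of placing an episode with posterior $y$ at rank $u$ in the population $\nu$.

**Theorem 3 (Reading a moving value).** *For every $\nu$ and every $\epsilon\in(0,1]$, there are $n\le120\ln(1+2/\epsilon)$ Borel maps $\chi_k:[0,1]\to\{0,1\}$ and a decoder $u:\{0,1\}^n\to[0,1]$ with the following property. Whenever $y,y_1,\dots,y_n\in[y_-,y_+]\subseteq[0,1]$,*
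$$r\big(y,\,u(\chi_1(y_1),\dots,\chi_n(y_n))\big)\le4\int_{(y_-,y_+]}|y-z|\,\nu(dz)+2\epsilon. \tag{5}$$

Each bit may be taken from a different value. Even so, the decoder is charged only for the mass that lies within the range of those values. For a martingale, crossing that mass forces the ceiling of the hidden states to rise. The ceiling can rise by at most $\frac12$ over the episode, which is what bounds the total loss.

### 4.4 What no atomizer can track

Fix integers $L\ge1$ and $N\ge256^L$. Put $\delta_j:=16^{-j}$ and $p_j:=1/(LN\delta_j^2)$, so that $\sum_{j\le L}p_j\le1$. Let $x_0$ be uniform on the circle $\mathbb T=\mathbb R/\mathbb Z$, and let $x_s=x_{s-1}+\zeta_s$ for $s\le N$, with independent steps. Each step has level $J_s=j\in[L]$ with probability $p_j$, and is then uniform on $[-\delta_j,\delta_j]$. Otherwise $J_s=0$ and $\zeta_s=0$.

Given the walk, let $Y=1$ with probability $\frac12(1+\cos2\pi x_N)$. By symmetry of the steps, the posterior after stage $s$ is $f_s(x_s)$, where
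$$f_s(x):=\tfrac12\big(1+\lambda^{N-s}\cos2\pi x\big),\qquad\lambda:=\mathbb E\cos2\pi\zeta_1 .$$

**Proposition 4 (A jump of unknown size).** *Let $\Pi$ be a random variable that determines $x_{s-1}$ and is independent of $(J_s,\zeta_s)$. Let $W$ be a finite-valued message satisfying one of two conditions:*

*(a) $W$ is conditionally independent of $(\Pi,J_s)$ given $x_s$, and $I(W;x_s)\le L/2$;*

*(b) $W$ takes at most $L/2$ values.*

*Then $\mathbb E\operatorname{Var}(f_s(x_s)\mid\Pi,W)\ge c_0/N$, where $c_0=2^{-13}e^{-16}$.*

Every level contributes the same variance. An encoder that sees only $x_s$ does not know which digit has just changed, so it must describe a constant fraction of the digits. An encoder with memory knows the level but must still name it. These two costs, $L$ bits and $\log L$ bits, account for the difference between parts (ii) and (iii) of Theorem 2.

## 5 Discussion, limitations, and conclusion

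For state-sufficient episodes with long horizons, the results show where representation loss can be reduced.

1. Enlarging a shared dictionary helps very slowly in the worst case. Halving the loss requires roughly squaring $K$.
2. Giving the atomizer the step number removes this obstacle, even with two atoms.
3. The bound $\sqrt{2I/3}$ cannot deliver the optimal rates. Our lower bounds hold for squared posterior error, so by Pinsker's inequality they also hold for the discarded information. On our hard episodes, that bound therefore yields at best the square root of the optimal rate.

**Limitations.** The results are worst-case statements with large constants, and we report no experiments. They make no numerical prediction for a particular policy or dictionary. The atomizers in the upper bounds use the law of the episode, and we do not address learning them. The shared lower bound uses an episode in which the map from state to posterior changes with time. If that map is fixed, rounding the posterior loses at most $1/K$, and we do not determine the exact rate. We also do not claim matching bounds outside the ranges in Theorem 2.

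## A Proof of Lemma 1

Let $(\eta,s)$ and $(\eta',s')$ be the posteriors and scores of two independent episodes. Then
$$\mathrm{AUROC}(s)-\tfrac12=2\,\mathbb E[\eta(1-\eta')\operatorname{sgn}(s-s')]=\mathbb E[(\eta-\eta')\operatorname{sgn}(s-s')].$$
This is maximized by $s=\eta$, which gives the formula for $A^\star$.

Next, $|x-y|=\int_0^1(\mathbf 1_{x\le z}-\mathbf 1_{y\le z})^2dz$. For a signed measure $\rho$ of total mass zero, it follows that $\langle\rho,\rho\rangle=-2\int_0^1\rho([0,z])^2dz$. So $-\langle\cdot,\cdot\rangle$ is an inner product on such measures. Denote its norm by $\|\cdot\|$.

Both $\langle\beta-\alpha,\alpha\rangle$ and $\langle\beta-\alpha,\beta\rangle$ are nonnegative by the convex order. Their sum is $D$ and their difference is $\|\beta-\alpha\|^2$. This proves (1), and also $\|\beta-\alpha\|^2\le D$. In the same way, $\langle\gamma-\beta,\beta\rangle\le g$ and $\|\gamma-\beta\|^2\le g$. Now (2) follows from the convex order and from Cauchy–Schwarz applied to
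$$\langle\gamma-\beta,\alpha\rangle=\langle\gamma-\beta,\beta\rangle-\langle\gamma-\beta,\beta-\alpha\rangle.\qquad\square$$

## B Proof of Theorem 3

We construct the bits as functions of the rank $x=F(y)\in[0,1]$. Extend $Q$ by $0$ on $(-\infty,0]$ and by $1$ on $(1,\infty)$. For $y\in[0,1]$, we then have $Q(v)\le y$ when $v\le F(y)$, and $Q(v)\ge y$ when $v>F(y)$.

**Step 1: sensitivities.** For $x\in[0,1]$ and $v\in\mathbb R$, define
$$m_x(v):=\sup_{y\in[0,1]}\frac{|Q(v)-y|}{\epsilon+\big|\int_x^v|Q-y|\big|}.$$
This quantity does not decrease as $x$ moves toward $v$. We claim that
$$\int_{x-4}^{x+4}m_x(v)\,dv\le6\ln(1+2/\epsilon). \tag{6}$$

Take $v>x$. Put $w=(x+v)/2$ and $H(v)=\epsilon+\int_w^vQ-\int_x^wQ$. Then $H'(v)=Q(v)-Q(w)$ almost everywhere. The denominator in $m_x(v)$ has two lower bounds:

- It is at least $H(v)$, because $|Q-y|\ge Q-y$ on $[w,v]$ and $|Q-y|\ge y-Q$ on $[x,w]$.
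- It is at least $\epsilon+\frac{v-x}2|Q(w)-y|$, because $|Q-y|\ge|Q(w)-y|$ on one of these two halves.

Since $|Q(v)-y|\le Q(v)-Q(w)+|Q(w)-y|$ and $|Q(w)-y|\le1$, we obtain
$$m_x(v)\le\frac{H'(v)}{H(v)}+\frac1{\epsilon+(v-x)/2}.$$
We have $H(x)=\epsilon$ and $H(x+4)\le\epsilon+2$. So the integral over $[x,x+4]$ is at most $3\ln(1+2/\epsilon)$. The side $v<x$ is symmetric, and (6) follows.

**Step 2: the bits.** A *cut* is a pair $(p,\delta)$ with $\delta=2^{-j}>\epsilon/2$ for an integer $j\ge0$, and $p\in\delta\mathbb Z\cap(0,1]$. Its *territory* is the union of the two sets
$$\{x\in[0,p):\ m_x\ge1/(10\delta)\text{ on }[p+2\delta,p+3\delta]\},$$
$$\{x\in[p,1]:\ m_x\ge1/(10\delta)\text{ on }[p-3\delta,p-2\delta]\}.$$
By the monotonicity in Step 1, each set is empty or is an interval with endpoint $p$, and the second contains $p$ if it is nonempty. So the territory is an interval, possibly empty.

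Fix $x$ and $\delta$. The cuts of size $\delta$ whose territories contain $x$ have test intervals of length $\delta$ inside $[x-4,x+4]$, with disjoint interiors. On each of these, $m_x\ge1/(10\delta)$. Summing over $\delta$, the number of territories containing $x$ is at most
$$\int_{x-4}^{x+4}\sum_{j\ge0}2^j\,\mathbf 1\{2^j\le10\,m_x(v)\}\,dv\le20\int_{x-4}^{x+4}m_x\le120\ln(1+2/\epsilon).$$

A finite family of intervals covering each point at most $n$ times can be split into $n$ classes of pairwise disjoint intervals. Split the territories in this way, with $n\le120\ln(1+2/\epsilon)$. Define $b_k(x)=1$ if $x$ lies in the territory of a cut $(p,\delta)$ of class $k$ and $x\ge p$. Define $b_k(x)=0$ otherwise, and put $\chi_k=b_k\circ F$.

**Step 3: separation.** For a closed interval $S=[a,b]\subseteq[0,1]$, let $\tilde S$ be the set of $u\in[0,1]$ such that
$$\int_{\text{between }u\text{ and }S}|Q-y|\ \le\ \epsilon+\int_S|Q-y|\qquad\text{for all }y\in[0,1]\text{ with }F(y)\in S. \tag{7}$$
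This is a closed interval containing $S$.

Let $S'=[a',b']$ with $b<a'$, and suppose that $a'\notin\tilde S$ and $b\notin\tilde S'$. We claim that some $b_k$ equals $0$ throughout $S$ and $1$ throughout $S'$.

Because $a'\notin\tilde S$, there is $y$ with $F(y)\le b$ and
$$\int_b^{a'}|Q-y|>\epsilon+\int_a^b|Q-y|.$$
In particular $a'-b>\epsilon$. Choose a dyadic $\delta$ with $\delta\le a'-b<2\delta$, and a multiple $p$ of $\delta$ in $(b,a']$. Then $(p,\delta)$ is a cut.

For $v\in[p+2\delta,p+3\delta]$ we have $a'<v<b+5\delta$. Since $|Q-y|$ is nondecreasing on $(b,\infty)$,
$$\epsilon+\int_a^v|Q-y|<2\int_b^v|Q-y|\le10\delta\,|Q(v)-y|.$$
So $a$ lies in the territory of $(p,\delta)$, and hence so does all of $S$.

Likewise, $b\notin\tilde S'$ gives $y'$ with $F(y')\ge a'$ and $\int_b^{a'}|Q-y'|>\epsilon+\int_{a'}^{b'}|Q-y'|$. For $v\in[p-3\delta,p-2\delta]$ we have $a'-5\delta<v<b$, and therefore
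$$\epsilon+\int_v^{b'}|Q-y'|<2\int_v^{a'}|Q-y'|\le10\delta\,|Q(v)-y'|.$$
So $S'$ lies in the same territory. The bit of this cut's class proves the claim.

**Step 4: decoding.** Call $S$ *consistent* with a word $\omega\in\{0,1\}^n$ if, for every $k$, some $x\in S$ has $b_k(x)=\omega_k$. If $S$ and $S'$ are both consistent with $\omega$, then no bit separates them, so $\tilde S\cap\tilde S'\neq\emptyset$ by Step 3. Compact intervals that meet pairwise have a common point. Let $u(\omega)$ be a point that belongs to $\tilde S$ for every $S$ consistent with $\omega$.

In the setting of the theorem, $S=[F(y_-),F(y_+)]$ is consistent with the observed word and contains $F(y)$. By (4) and (7),
$$r(y,u)\le2\Big(\epsilon+2\int_S|Q-y|\Big).$$
Finally, $v\in(F(y_-),F(y_+)]$ if and only if $Q(v)\in(y_-,y_+]$. This gives (5). $\square$

## C Upper bounds in Theorem 2

### C.1 Accounting over blocks

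Divide time into blocks of length $d$. For a complete block $(t,t+d]$, let $\alpha,\alpha^+,\beta,\gamma$ be the laws of $\hat\eta_t,\hat\eta_{t+d},\eta_t,\eta_{t+d}$ respectively. Then $\alpha\preceq\beta\preceq\gamma$ and $\alpha\preceq\alpha^+$.

**Lemma 5.** *If every complete block satisfies*
$$\langle\alpha^+-\alpha,\alpha\rangle\ge\tfrac12\langle\beta-\alpha,\alpha\rangle-3\langle\gamma-\beta,\alpha\rangle-2/T, \tag{8}$$
*then $\sum_{t=1}^T\Delta_t\le105\,d$.*

*Proof.* Let $g$ and $\hat g$ be the increases over the block of the hidden-state ceiling and of the atom ceiling. Lemma 1 and (8) give
$$\hat g\ge\Delta_t/4-3g-3\sqrt{g\Delta_t}-2/T.$$
Since $3\sqrt{g\Delta_t}\le\Delta_t/8+18g$, we get $\Delta_t\le8\hat g+168g+16/T$.

Both ceilings are nondecreasing in time and lie in $[\frac12,1]$. Thus the $g$'s sum to at most $\frac12$, and so do the $\hat g$'s. The losses at the starts of complete blocks therefore sum to at most $104$. Every loss inside a block is at most $\Delta_t+g$, by the same monotonicity. An incomplete last block contributes at most $d/2$. $\square$

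We design the atomizer one block at a time. In each block we take $\nu=\alpha$, which depends only on maps that are already fixed. If $u$ is any function of $A_{1:t+d}$, then (4) and the affinity of $\psi_u$ give
$$\langle\alpha^+,\alpha\rangle=\mathbb E\varphi(\hat\eta_{t+d})\ge\mathbb E\psi_u(\hat\eta_{t+d})=\mathbb E\psi_u(Y). \tag{9}$$

### C.2 Clocked atomizers

Apply Theorem 3 with $\epsilon=1/T$, and take $d=\lceil120\ln(1+2T)/\lfloor\log K\rfloor\rceil$. Distribute the bits among the steps of the block, at most $\lfloor\log K\rfloor$ per step. Each step evaluates its bits at the current posterior. State sufficiency makes this a clocked atomizer.

Let $y_-$ and $y_+$ be the minimum and maximum of $\eta_t,\dots,\eta_{t+d}$. We claim that, for every $z$,
$$\mathbb E\big[|\eta_{t+d}-z|\,\mathbf 1\{y_-<z\le y_+\}\big]\le\mathbb E|\eta_{t+d}-z|-\mathbb E|\eta_t-z|. \tag{10}$$

Let $\xi=1$ if $\eta_t\ge z$, and $\xi=-1$ otherwise. The right side of (10) is the expectation of the nonnegative variable $|\eta_{t+d}-z|-\xi(\eta_{t+d}-z)$. Let $\tau$ be the first time after $t$ at which the indicator of $\{\eta_\tau\ge z\}$ differs from its value at time $t$. Then $\{\tau\le t+d\}=\{y_-<z\le y_+\}$. By optional stopping,
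$$\mathbb E[\xi(\eta_{t+d}-z);\,\tau\le t+d]=\mathbb E[\xi(\eta_\tau-z);\,\tau\le t+d]\le0.$$
Restricting the nonnegative variable to this event proves (10).

Let $u$ be the decoded rank. Integrating (10) against $\alpha$ and using (5) gives
$$\mathbb E\,r(\eta_{t+d},u)\le4\langle\gamma-\beta,\alpha\rangle+2/T.$$
Since $u$ is a function of $h_{1:t+d}$, we have $\mathbb E\psi_u(Y)=\mathbb E\psi_u(\eta_{t+d})=\langle\gamma,\alpha\rangle-\mathbb E\,r(\eta_{t+d},u)$. So (9) yields
$$\langle\alpha^+-\alpha,\alpha\rangle\ge\langle\beta-\alpha,\alpha\rangle-3\langle\gamma-\beta,\alpha\rangle-2/T.$$
This implies (8), and Lemma 5 gives the first bound in (3).

### C.3 Recurrent atomizers

At the start of a block, the atomizer knows both $u_0=F(\hat\eta_t)$ and $x=F(\eta_t)$. The detector knows $u_0$.

Suppose that $2^{-j}\le|x-u_0|<2^{1-j}$ for some $j\in\{0,\dots,\lceil\log T\rceil\}$. The atomizer then sends $j$ and the sign of $x-u_0$, and the detector obtains $u$ by moving a distance $2^{-j}$ from $u_0$ toward $x$. Otherwise $|x-u_0|<1/T$. The atomizer then sends a null message, and $u=u_0$. There are $2\lceil\log T\rceil+3$ messages, so $d=\lceil\log_K(2\lceil\log T\rceil+3)\rceil$ steps suffice.

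The integrand in (4) does not increase as $v$ approaches $x$. A move covers at least half the distance and does not overshoot. In both cases, therefore,
$$r(\eta_t,u)\le\tfrac12r(\eta_t,u_0)+2/T.$$
Also, $\mathbb E\psi_{u_0}(\eta_t)=\mathbb E\psi_{u_0}(\hat\eta_t)=\mathbb E\varphi(\hat\eta_t)$, so $\mathbb E\,r(\eta_t,u_0)=\langle\beta-\alpha,\alpha\rangle$.

Since $u$ is a function of $h_{1:t}$, we have $\mathbb E\psi_u(Y)=\mathbb E\psi_u(\eta_t)$. Thus (9) gives
$$\langle\alpha^+-\alpha,\alpha\rangle\ge\tfrac12\langle\beta-\alpha,\alpha\rangle-2/T.$$
This implies (8) and hence the second bound in (3). State sufficiency was not used. In the ranges of (ii) and (iii), the bounds (3) have the stated orders.

### C.4 Shared atomizers

Put $B=\lfloor\log K\rfloor$, so that $2\le B\le T$, and put $t_i=\lfloor iT/B\rfloor$. The episode $(h_{t_1},\dots,h_{t_B},Y)$ is state-sufficient, with posteriors $\eta_{t_i}$. By C.2, it has a binary clocked atomizer $\sigma_1,\dots,\sigma_B$ whose losses $\Delta'_i$ sum to at most $C\log B$. Set $\Delta'_0=0$.

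Use the shared map $\sigma=(\sigma_1,\dots,\sigma_B)$, which takes at most $K$ values. For $t_i<t\le t_{i+1}$, the atoms $A_{1:t}$ reveal $\sigma_1(h_{t_1}),\dots,\sigma_i(h_{t_i})$. Hence
$$\Delta_t\le\Delta'_i+A^\star(h_{1:t_{i+1}})-A^\star(h_{1:t_i}).$$
Each such interval contains at most $2T/B$ steps. The average loss is therefore at most $\frac2B(C\log B+\frac12)$, as required. $\square$

## D Lower bounds in Theorem 2

### D.1 Proof of Proposition 4

We have $\mathbb E\zeta_1^2=1/(3N)$, so $\lambda\ge1-7/N$. As $N\ge256$, this gives $\lambda^N\ge\kappa:=e^{-8}$.

Call the arcs $[\frac1{16},\frac7{16})$ and $[\frac9{16},\frac{15}{16})$ *good*. They have total measure $\frac34$. On the closure of each, $f:=f_s$ is monotone and $|f'|\ge\pi\kappa\sin(\pi/8)\ge\kappa$.

**Case (a).** Let $C_j$ be the cell of the form $[k\delta_j,(k+1)\delta_j)$ that contains $x_s$. Put
$$\hat f_j=\mathbb E[f(x_s)\mid W,C_j],\qquad v_j=\mathbb E(f(x_s)-\hat f_j)^2,\qquad I_j=I(W;C_{j+1}\mid C_j).$$
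The chain rule gives $\sum_{j\le L}I_j\le I(W;x_s)\le L/2$.

If $C_j$ lies in a good arc, then $\{x\in C_j:|f(x)-\hat f_j|<\kappa\delta_{j+1}/2\}$ is an interval of length at most $\delta_{j+1}$. It meets at most two of the 16 subcells of $C_j$. These subcells form a list determined by $(W,C_j)$. Take the list to be empty when $C_j$ is not in a good arc.

Let $q_j$ be the probability that $C_{j+1}$ is on the list. Fano's argument gives
$$4-I_j=H(C_{j+1}\mid W,C_j)\le1+q_j+4(1-q_j).$$
So $q_j\le(1+I_j)/3$, and the average of $q_j$ over $j\le L$ is at most $\frac12$. With probability at least $\frac34-q_j$, the error $|f(x_s)-\hat f_j|$ is at least $\kappa\delta_j/32$. Consequently
$$\frac1L\sum_{j\le L}\frac{v_j}{\delta_j^2}\ge\frac{\kappa^2}{4096}.$$

Now reveal $J_s$ to the estimator, and also whether $x_s$ stayed in the level-$J_s$ cell of $x_{s-1}$. This can only reduce the expected conditional variance. Given $\Pi$ and $J_s=j\ge1$, the walk stays in that cell with probability $\frac12$ and is then uniform on it. The cell itself is uniformly distributed, and $W$ depends on these data only through $x_s$. So this event contributes exactly $p_jv_j/2$. Summing over $j$,
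$$\mathbb E\operatorname{Var}(f(x_s)\mid\Pi,W)\ge\sum_{j\le L}\frac{p_jv_j}2\ge\frac{\kappa^2}{8192N}=\frac{c_0}N.$$

**Case (b).** With probability $\frac12$, the point $x_{s-1}$ is at distance at least $\frac18$ from both $0$ and $\frac12$. Condition on such a value of $\Pi$. The arc $x_{s-1}+[-\frac1{16},\frac1{16}]$ then lies in the closure of a good arc.

The estimate $\mathbb E[f(x_s)\mid\Pi,W]$ takes at most $L/2$ values. For each value $z$, choose an offset $o_z\in[-\frac1{16},\frac1{16}]$ minimizing $|f(x_{s-1}+o_z)-z|$. By monotonicity, $|f(x_s)-z|\ge\kappa|\zeta_s-o_z|$.

The $L$ shells $\{\delta_j/4<|o|\le4\delta_j\}$ are disjoint, so at least $L/2$ of them contain no offset. For each such $j$, the event $\{J_s=j,\ |\zeta_s|\ge\delta_j/2\}$ has probability $p_j/2$. On this event the error is at least $\kappa\delta_j/4$. The mean squared error is therefore at least
$$\frac12\cdot\frac L2\cdot\frac1{2LN}\cdot\frac{\kappa^2}{16}\ge\frac{c_0}N.\qquad\square$$

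### D.2 From the walk to an episode

Let $Nd\le T$ and $L=\lfloor(\log N)/8\rfloor\ge1$. Hold each position of the walk for $d$ steps, by setting $s(t)=\min\{\lceil t/d\rceil,N\}$. Block $s\le N$ consists of the times in $((s-1)d,sd]$. In both constructions below, $\eta_t=f_{s(t)}(x_{s(t)})$.

The law $\beta$ of $\eta_t$ is an arcsine law on an interval of length at most 1. Its density on that interval is at least $2/\pi$. So $y\mapsto\int|y-z|\,\beta(dz)$ has second derivative at least $4/\pi$ there. The posterior $\hat\eta_t=\mathbb E[\eta_t\mid A_{1:t}]$ lies in the same interval. If $\alpha$ is its law, then (1) gives
$$\Delta_t\ge2\langle\beta-\alpha,\beta\rangle\ge\mathbb E(\eta_t-\hat\eta_t)^2.$$

Let $W_s$ be the tuple of atoms in block $s$. Let $\Pi$ consist of $x_{0:s-1}$ and all states before that block. For $t$ in block $s$, the posterior $\hat\eta_t$ is a function of $(\Pi,W_s)$. Hence
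$$\text{if Proposition 4 applies to }W_s,\text{ then }\Delta_t\ge c_0/N\text{ for all }d\text{ steps of block }s. \tag{11}$$

### D.3 Clocked and recurrent atomizers

Take $h_t=x_{s(t)}$, which gives a Markov episode. Choose
$$d=\Big\lfloor\frac{\log T}{64\log K}\Big\rfloor\ \text{ in part (ii)},\qquad d=\Big\lfloor\log_K\frac{\log T}{64}\Big\rfloor\ \text{ in part (iii)},$$
and let $N=\lfloor T/d\rfloor$. The hypotheses give $1\le d\le(\log T)/64$. Thus $N\ge\sqrt T$ and $L\ge(\log T)/32$.

For a clocked atomizer, $W_s$ is a function of $x_s$, and $I(W_s;x_s)\le d\log K\le L/2$. So case (a) applies. For a recurrent atomizer, $W_s$ takes at most $K^d\le L/2$ values, so case (b) applies.

By (11), the average loss is at least $c_0d/T$. This has the stated order in both parts. In (iii) we use $\log\log T\ge7$, which gives $\log((\log T)/64)\ge(\log\log T)/7$.

### D.4 Shared atomizers

Put $b=\log K\ge2$, $N=\lceil256b/\log b\rceil$ and $d=\lfloor T/N\rfloor$. Then $256\le N\le257b\le T$ and $N\ge\sqrt b$. It follows that $L\ge(\log N)/16\ge(\log b)/32$, and so $NL\ge8b$.

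Let $h_t\in\mathbb T^T$ have $t$-th coordinate $x_{s(t)}$. Draw all its other coordinates independently and uniformly, afresh at every step. This episode is Markov, and each $h_t$ is uniform on $\mathbb T^T$.

Fix a shared map $\sigma$, and let $Z$ be uniform on $\mathbb T^T$. The pair $(A_t,x_{s(t)})$ has the same law as $(\sigma(Z),Z_t)$. The coordinates of $Z$ are independent, so
$$\sum_{t=1}^TI(A_t;x_{s(t)})=\sum_{t=1}^TI(\sigma(Z);Z_t)\le I(\sigma(Z);Z)\le b.$$

Given $x_s$, the atoms of block $s$ are independent of one another and of $(\Pi,J_s)$. Hence $I(W_s;x_s)$ is at most the sum of $I(A_t;x_s)$ over the block, and $\sum_sI(W_s;x_s)\le b$. At most $2b/L\le N/4$ blocks can have $I(W_s;x_s)>L/2$. Case (a) applies to all the others.

By (11) and $d\ge T/(2N)$,
$$\frac1T\sum_{t=1}^T\Delta_t\ge\frac1T\cdot\frac{3N}4\cdot d\cdot\frac{c_0}N\ge\frac{3c_0}{8N}\asymp\frac{\log\log K}{\log K}.$$
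This completes the proof of Theorem 2. $\square$
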